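# Exact Decay Rates and Critical Scales of Direct Fourier Filtering for Boundary-damped Wave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many one-dimensional wave equations, with $C^2$ coefficients on each string, that are coupled and damped at their endpoints and have no rigid motions. They are semi-discretized by Finite Differences, linear Finite Elements or order reduction on a common mesh of size $h$. The closed-loop eigenvalues of modulus larger than $\Omega_h$ are filtered out.

The best mesh-uniform decay rate is shown to be a staircase in the cutoff. It equals an explicit number $\sigma_k$ when $h^{-2k/(2k+1)}\ll\Omega_h\ll h^{-(2k+2)/(2k+3)}$, where $\sigma_0$ is the spectral decay rate of the PDE and $\sigma_0\ge\sigma_1\ge\cdots$. Every exponentially stable system therefore has a critical exponent $\alpha_*\in\{\frac23,\frac45,\frac67,\dots\}\cup\{1\}$, and each of these values occurs.

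A cutoff at a small multiple of $h^{-\alpha_*}$ gives uniform exponential stability and uniform observability. A numerical viscosity of size $h^{2\alpha_*}$ gives uniform exponential stability without filtering. If $\alpha_*<1$, all three orders are sharp. In particular, the customary cutoff of order $1/h$ and viscosity of order $h^2$ can fail, even for a system whose solutions vanish in finite time. Meshes that are uniform in travel time recover every rate below that of the PDE with a cutoff of order $1/h$.

## 1. Introduction

Consider $m$ strings $[0,L_j]$ whose densities $\rho_j$ and wave speeds $c_j$ are positive functions in $C^2([0,L_j])$. For $v=(v_1,\dots,v_m)$, collect the end displacements and end forces in the vectors
$$
\operatorname{tr}v=\big(v_j(0),\,v_j(L_j)\big)_{j=1}^m,\qquad
\mathcal Fv=\big(-(\rho_jc_j^2v_j')(0),\,(\rho_jc_j^2v_j')(L_j)\big)_{j=1}^m .
$$
Fix a subspace $Y\subset\mathbb C^{2m}$ with orthogonal projection $P$, and a Hermitian gain matrix $\Xi=P\Xi P\ge0$. With a dot for $\partial_t$, the closed-loop system is
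$$
\begin{cases}
\rho_j\ddot v_j-(\rho_jc_j^2v_j')'=0, & (x,t)\in(0,L_j)\times\mathbb R^+,\quad 1\le j\le m,\\
\operatorname{tr}v\in Y,\quad P\mathcal Fv=-\Xi\operatorname{tr}\dot v, & t\in\mathbb R^+ .
\end{cases}\tag{1.1}
$$
Rigid motions are excluded: if $v$ is constant on each string and $\operatorname{tr}v\in Y$, then $v=0$. The model covers the clamped string with tip feedback, layered strings, and networks with dampers at the vertices. After diagonalization it also covers the magnetizable piezoelectric beam of [17].

The energy is
$$
E(t)=\frac12\sum_{j=1}^m\int_0^{L_j}\rho_j\big(|\dot v_j|^2+c_j^2|v_j'|^2\big)\,dx .
$$
For the state $y=(v,\dot v)$, the system reads $\dot y=\mathcal Ay$, where $\mathcal A$ is dissipative and has a compact inverse. Put
$$
\sigma_{\rm PDE}=\inf\{-\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }\mathcal A\}\in[0,\infty].
$$
Exponential stability implies $\sigma_{\rm PDE}>0$. For one-dimensional hyperbolic systems the spectrum also determines the decay rate [18], although this fact is not used in the proofs.

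For a single string, the standard Finite Difference and Finite Element models lose their exponential decay as $h\to0$ [3, 20]. The known remedies include:

- Fourier filtering at a cutoff of order $1/h$ [13, 9, 23];
- a numerical viscosity of order $h^2$ [22];
- mixed or order-reduced schemes, which need no filtering [7, 14].

One-cell schemes that are uniformly observable on a single string have recently been classified in [2]. Özer and Emran [19] apply the filter to the closed-loop matrix itself. They give a Lyapunov estimate of the decay rate in terms of the gain and the filtering parameter, and optimize it over the gain. They propose coupled systems with several branches of eigenvalues as the next case.

Less is known about such systems. Observability of semi-discrete string networks is considered in [5], and networks with distributed damping in [8]. The abstract results of Ervedoza [10] and Miller [16] transfer observability from a PDE to its Galerkin approximations below a fractional power of $1/h$. They are sufficient conditions, and identify neither the true cutoff of a given system nor its decay rate. At the PDE level, stability and observability may depend on arithmetic relations between travel times [17, 1]. The fragility of such relations is the subject of the Hale–Silkowski theory of difference equations [12, Chap. 9], [15].

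In this paper the uniform decay rate of the filtered approximations of (1.1) is computed exactly. Write $\alpha_k=2k/(2k+1)$.

1. For $h^{-\alpha_k}\ll\Omega_h\ll h^{-\alpha_{k+1}}$, the rate is a number $\sigma_k$ that is the same for all three schemes. The transitions between the steps are also found. So is the rate for cutoffs of order $1/h$ inside the pass band, under an additional condition (M) (Theorem 3).
2. If $\sigma_{\rm PDE}>0$ and some $\sigma_k$ vanishes, the first such $k$ gives the sharp order of the closed-loop filter, the observability filter and the numerical viscosity (Theorem 4). Every $k\ge1$ occurs (Theorem 6).
3. Meshes that are uniform in travel time remove all the steps (Theorem 5).

The mechanism is as follows. A discrete wave of frequency $\omega$ crosses the $j$-th string with a phase close to $\sum_l a_lh^{2l}\omega^{2l+1}\int c_j^{-2l-1}dx$. The $k$-th term becomes large at $\omega\sim h^{-\alpha_k}$, and it may then break a relation between the phases of different strings. At these frequencies the group velocity is still asymptotically exact. The obstruction is thus different from the slow waves near the band edge that filtering was designed to remove.

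## 2. Semi-discretizations of (1.1) on a Common Mesh

### 2.1. Finite Differences, Finite Elements and order reduction

Throughout, $h\to0$ along an arbitrary sequence, and $a\ll b$ means $a/b\to0$. Divide the $j$-th string into $N_j=\lceil L_j/h\rceil$ cells of length $h_j=L_j/N_j=h+O(h^2)$. Let $\rho_{jn},c_{jn}$ be the coefficients at the midpoint of the $n$-th cell. On the space $V_h$ of nodal vectors with $\operatorname{tr}v\in Y$, define Hermitian forms by
$$
\begin{aligned}
\mathfrak a_h(v,v)&=\sum_{j,n}\frac{\rho_{jn}c_{jn}^2}{h_j}|v_{j,n}-v_{j,n-1}|^2,\\
\mathfrak m_h(v,v)&=\sum_{j,n}\rho_{jn}h_j\Big[\frac{|v_{j,n-1}|^2+|v_{j,n}|^2}{2}-\theta|v_{j,n}-v_{j,n-1}|^2\Big]+h\langle Q\operatorname{tr}v,\operatorname{tr}v\rangle .
\end{aligned}
$$
Here $Q=PQP\ge0$ is a fixed matrix of end masses. The scheme is
$$
\mathfrak m_h(\ddot v,w)+\langle\Xi\operatorname{tr}\dot v,\operatorname{tr}w\rangle+\mathfrak a_h(v,w)=0\qquad\text{for all }w\in V_h.\tag{2.1}
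$$
Three values of $\theta$ are considered:

- $\theta=0$ gives Finite Differences (FD).
- $\theta=1/6$ gives Finite Elements (FEM).
- $\theta=1/4$ gives the mixed, or order-reduced, scheme. In this case $\mathfrak m_h$ is assumed positive definite, as it is in all examples below.

For one string, $(\theta,Q)=(0,\frac12P)$ and $(\frac16,0)$ are the two closed-loop models of [19].

Equip $V_h\times V_h$ with the norm $\|(v,u)\|^2=\mathfrak a_h(v,v)+\mathfrak m_h(u,u)$, and let $E_h=\frac12\|(v,\dot v)\|^2$. Then (2.1) becomes
$$
\dot y=\mathcal A_hy,\qquad \mathcal A_h=\mathcal A_h^0-B^*B,\qquad B(v,u)=\Xi^{1/2}\operatorname{tr}u ,
$$
where the control-free generator $\mathcal A_h^0$ is skew-adjoint.

The filtered space $\mathcal C_h(\Omega)$ is the sum of the generalized eigenspaces of $\mathcal A_h$ with $|\lambda|\le\Omega$. Put
$$
\sigma_h(\Omega)=\inf\{-\operatorname{Re}\lambda:\ \lambda\in\operatorname{spec}\mathcal A_h,\ |\lambda|\le\Omega\}.
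$$
The *uniform decay rate* $\sigma_{\rm unif}$ of a family of cutoffs $\Omega_h$ is the supremum of those $\sigma\ge0$ for which there is $M$ such that, for all small $h$,
$$
E_h(t)\le Me^{-2\sigma t}E_h(0),\qquad t\ge0,\quad y(0)\in\mathcal C_h(\Omega_h).\tag{2.2}
$$

Let $\beta=\frac14-\theta$, $c_{\min}=\min_{j,x}c_j(x)$, and $s_*=c_{\min}/\sqrt\beta\in(0,\infty]$. The cutoffs are called *admissible* if $\Omega_h\to\infty$ and $\limsup h\Omega_h<s_*$. For FD and FEM, $\Gamma=(h\Omega_h/s_*)^2$ is the filtering parameter of [19].

The dispersion relation of the scheme is described by
$$
\kappa(s)=\int_0^s\frac{dr}{(1+\theta r^2)\sqrt{1-\beta r^2}},\qquad \kappa(s)=\sum_{l\ge0}a_ls^{2l+1}\quad\text{near }0 .
$$
Thus $a_0=1$, while $a_1=\frac1{24}$ for FD and $a_1=-\frac1{24}$ for FEM.

**Lemma 1.** *All $a_l$ are nonzero. The eigenvalues of $\mathcal A_h$ are bounded away from $0$ uniformly in $h$.*

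**Proof.** For $\theta=0$, the binomial series gives $a_l>0$. For $\theta>0$,
$$
(2l+1)a_l=(-\theta)^l\sum_{r=0}^l\binom{2r}{r}4^{-r}(-\beta/\theta)^r .
$$
Since $\beta/\theta\in\{0,\frac12\}$, this alternating sum lies in $[\frac34,1]$.

An eigenvector $(v,\lambda v)$ satisfies
$$
\lambda^2\mathfrak m_h(v,v)+\lambda\langle\Xi\operatorname{tr}v,\operatorname{tr}v\rangle+\mathfrak a_h(v,v)=0.
$$
There are no rigid motions, so Poincaré's inequality for the piecewise linear interpolant gives $\max|v_{j,n}|^2\le C\mathfrak a_h(v,v)$. Hence $1\le C(|\lambda|+|\lambda|^2)$. $\square$

### 2.2. The characteristic determinant

Let $\mathcal T=(\mathcal T_1,\dots,\mathcal T_m)$ be $2\times2$ matrices of determinant one, and let $X=PXP$. Given $(u_j,f_j)_j\in\mathbb C^{2m}$, put
$$
\binom{\tilde u_j}{\tilde f_j}=\mathcal T_j\binom{u_j}{f_j},\qquad \mathbf u=(u_j,\tilde u_j)_j,\qquad \mathbf f=(-f_j,\tilde f_j)_j .
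$$
Denote by $\mathcal D(\mathcal T,X)$ the determinant of the linear map
$$
(u_j,f_j)_j\mapsto(I-P)\mathbf u+P\mathbf f+X\mathbf u .
$$
It is a polynomial in the entries of $\mathcal T$ and $X$. If all $(\mathcal T_j)_{12}\neq0$, then $\mathbf f=\mathcal Z\mathbf u$, and taking $\mathbf u$ as the variable gives
$$
\mathcal D(\mathcal T,X)=\prod_j(\mathcal T_j)_{12}\cdot\det\big((P\mathcal Z+X)|_Y\big),\qquad
\mathcal Z=\bigoplus_j\frac1{(\mathcal T_j)_{12}}\begin{pmatrix}(\mathcal T_j)_{11}&-1\\-1&(\mathcal T_j)_{22}\end{pmatrix}.\tag{2.3}
$$

For the PDE, let $\mathcal T_j(\lambda)$ be the transfer matrix from $0$ to $L_j$ of
$$
u'=\lambda f/(\rho_jc_j^2),\qquad f'=\lambda\rho_ju .\tag{2.4}
$$
The eigenvalues of $\mathcal A$ are exactly the nonzero zeros of the entire function $\Delta(\lambda)=\mathcal D(\mathcal T(\lambda),\Xi)$. By dissipativity, $\Delta\not\equiv0$.

For the scheme, fix $R>0$ and $\gamma<s_*$. For small $h$ we work in the rectangle
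$$
\mathcal R_h=\{|\operatorname{Re}\lambda|\le R,\ |\operatorname{Im}\lambda|\le\gamma/h\}.
$$
The function $g(\zeta)=i\kappa(-i\zeta)$ is analytic near the segment $i[-\gamma/c_{\min},\gamma/c_{\min}]$, and
$$
\cosh g=1+\frac{\zeta^2/2}{1-\theta\zeta^2},\qquad \sinh g=\frac{\zeta\sqrt{1+\beta\zeta^2}}{1-\theta\zeta^2}.\tag{2.5}
$$
Indeed, the right-hand sides define a function that vanishes at $0$ and has derivative $(1-\theta\zeta^2)^{-1}(1+\beta\zeta^2)^{-1/2}$. With the index $j$ suppressed on the left, set
$$
\zeta_n=\frac{\lambda h_j}{c_{jn}},\qquad g_n=g(\zeta_n),\qquad Z_n=\rho_{jn}c_{jn}\sqrt{1+\beta\zeta_n^2},\qquad
T_n=\begin{pmatrix}\cosh g_n&Z_n^{-1}\sinh g_n\\ Z_n\sinh g_n&\cosh g_n\end{pmatrix}.
$$
Finally, let $\mathcal T_j^h(\lambda)=T_{N_j}\cdots T_1$ and $\Delta_h(\lambda)=\mathcal D(\mathcal T^h(\lambda),\Xi+\lambda hQ)$.

**Lemma 2.** *On $\mathcal R_h\setminus\{0\}$, the characteristic polynomial of $\mathcal A_h$ is*
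$$
p_h(\lambda)=C_h\,\lambda^{\dim Y-m}\prod_{j,n}\big(1-\theta\lambda^2h_j^2/c_{jn}^2\big)\,\Delta_h(\lambda),\qquad C_h\ne0 .
$$
*The factor in front of $\Delta_h$ has no zeros there, and has the same modulus at $\lambda$ and $-\bar\lambda$.*

**Proof.** Up to a constant, $p_h$ is the determinant of the form $\lambda^2\mathfrak m_h+\lambda\langle\Xi\operatorname{tr}\cdot,\operatorname{tr}\cdot\rangle+\mathfrak a_h$. By (2.5), the $n$-th cell contributes the matrix
$$
S_n=d_n\begin{pmatrix}\cosh g_n&-1\\-1&\cosh g_n\end{pmatrix},\qquad d_n=\frac{\rho_{jn}c_{jn}^2}{h_j}(1-\theta\zeta_n^2),\qquad d_n\sinh g_n=\lambda Z_n .
$$
Define nodal forces by $(-f_{n-1},f_n)^{\rm T}=S_n(v_{n-1},v_n)^{\rm T}$. The equation at an interior node says that its two cells give the same force. In that case
$$
(\lambda v_n,f_n)^{\rm T}=T_n(\lambda v_{n-1},f_{n-1})^{\rm T}.
$$
Take the solution with $v_0=0$ and $f_0=1$. The numbers $d_1\cdots d_{n+1}v_{n+1}$ satisfy the recurrence for the leading minors of the tridiagonal interior block. That block therefore has determinant $\lambda^{-1}(\mathcal T_j^h)_{12}\prod_nd_n$.

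Where these determinants are nonzero, the Schur complement on $Y$ is $\lambda(P\mathcal Z^h+\Xi+\lambda hQ)$, with $\mathcal Z^h$ formed from $\mathcal T^h$ as in (2.3). The formula follows from (2.3), and extends to the finitely many remaining points by continuity. $\square$

## 3. Limit of the Filtered Spectral Abscissa as $h\to0$

### 3.1. High-frequency form of the determinant

The next lemma is a discrete WKB estimate, in the spirit of [4]. Put
$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H(Z)=\begin{pmatrix}Z^{-1/2}&Z^{-1/2}\\Z^{1/2}&-Z^{1/2}\end{pmatrix},\qquad \Theta_n=g_1+\dots+g_n .
$$

**Lemma 3.** *Uniformly for small $h$ and $\lambda\in\mathcal R_h$ with $|\lambda|\ge1$,*
$$
\mathcal T_j^h(\lambda)=H(Z_{N_j})\operatorname{diag}\big(e^{\Theta_{N_j}},e^{-\Theta_{N_j}}\big)H(Z_1)^{-1}+O(1/|\lambda|).
$$

**Proof.** We have
$$
T_n=H(Z_n)\operatorname{diag}(e^{g_n},e^{-g_n})H(Z_n)^{-1},\qquad H(Z_{n+1})^{-1}H(Z_n)=e^{r_nJ},\qquad r_n=\tfrac12\log\frac{Z_{n+1}}{Z_n}.
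$$
The coefficients are $C^2$, so $r_n=O(h)$ and $r_{n+1}-r_n=O(h^2)$. Since $g$ is imaginary on the imaginary axis, $\operatorname{Re}g_n=O(h)$. Hence $E_n=\operatorname{diag}(e^{\Theta_n},e^{-\Theta_n})$ and its inverse are bounded. Multiplying out,
$$
\mathcal T^h_j=H(Z_{N_j})E_{N_j}X_{N_j-1}H(Z_1)^{-1},
$$
where
$$
X_0=I,\qquad X_n=\big(I+R_n+O(h^2)\big)X_{n-1},\qquad R_n=r_nE_n^{-1}JE_n .
$$
In particular, $X_n=O(1)$ and $X_n-X_{n-1}=O(h)$.

The nonzero entries of $R_n$ are
$$
r_ne^{\pm2\Theta_n}=q_n^\pm\big(e^{\pm2\Theta_n}-e^{\pm2\Theta_{n-1}}\big),\qquad q_n^\pm=\frac{r_n}{1-e^{\mp2g_n}} .
$$
By (2.5), $(1-e^{\mp2g(\zeta)})/\zeta$ is analytic and has no zeros. Therefore $q_n^\pm=O(1/|\lambda|)$ and $q_{n+1}^\pm-q_n^\pm=O(h/|\lambda|)$. Summation by parts gives $R_1+\dots+R_n=O(1/|\lambda|)$, uniformly in $n$. A second summation by parts gives
$$
X_{N_j-1}-I=\sum_nR_nX_{n-1}+O(h)=O(1/|\lambda|),
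$$
because $h=O(1/|\lambda|)$ on $\mathcal R_h$. $\square$

Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. For $|s|<s_*$ define
$$
\phi_j^h(\omega)=\sum_{n}\kappa(\omega h_j/c_{jn}),\qquad \psi_j(s)=\int_0^{L_j}\kappa\big(s/c_j(x)\big)\,dx,\qquad\tau_j(s)=\psi_j'(s)>0 .
$$
Let $Z(s)$ be the $2m\times2m$ diagonal matrix of the values of $\rho_j\sqrt{c_j^2-\beta s^2}$ at the endpoints. The scattering matrix is
$$
K(s)=2Z^{1/2}G^{-1}PZ^{1/2}-I,\qquad G=G(s)=(PZ(s)+\Xi+isQ)|_Y .
$$
It is a contraction, since $|Kx|^2=|x|^2-4\langle\Xi u,u\rangle$ for $u=G^{-1}PZ^{1/2}x$. For $\phi\in\mathbb T^m$ put
$$
F(\mu;s,\phi)=\det\big(I-K(s)W\big),\qquad W=\bigoplus_jw_jJ,\qquad w_j=e^{-\mu\tau_j(s)-i\phi_j}.\tag{3.1}
$$
This is an entire function of $\mu$ with no zeros in $\operatorname{Re}\mu>0$.

**Lemma 4.** *The following limits hold locally uniformly in $\mathbb C$.*

1. *$\Delta_h\to\Delta$.*
2. *Suppose that $|\omega_h|\to\infty$, $h\omega_h\to s\in(-s_*,s_*)$ and $\phi^h(\omega_h)\to\phi$ in $\mathbb T^m$. Then*
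$$
\Delta_h(i\omega_h+\mu)\to\frac{\det G(s)}{2^m\sqrt{\det Z(s)}\ \prod_jw_j}\,F(\mu;s,\phi).
$$
3. *If $\omega\to\infty$ along a sequence with $\omega\tau(0)\to\phi$ in $\mathbb T^m$, then $\Delta(i\omega+\mu)$ has the same limit with $s=0$.*

*For constant coefficients, $\Delta$ and $F(\cdot\,;0,0)$ have the same zeros.*

**Proof.** For bounded $\lambda$, the matrix $T_n$ is an Euler step for (2.4) up to $O(h^2)$. This proves 1.

In case 2, Taylor's formula gives $\Theta_{N_j}=i\phi_j^h(\omega_h)+\mu\tau_j(s)+o(1)$. By Lemma 3, the matrices $\mathcal T^h_j$ converge. Suppose first that all $w_j^2\ne1$. For the limit matrices,
$$
\prod_j(\mathcal T_j)_{12}=\frac{\det(I+W)}{2^m\sqrt{\det Z}\prod_jw_j},\qquad \mathcal Z=Z^{1/2}(I-W)(I+W)^{-1}Z^{1/2}.\tag{3.2}
$$
Write $(I-W)(I+W)^{-1}=I-2W(I+W)^{-1}$. Sylvester's determinant identity gives
$$
\det\big((P\mathcal Z+\Xi+isQ)|_Y\big)=\det G\cdot\det\big(I-(K+I)W(I+W)^{-1}\big)=\det G\,\frac{\det(I-KW)}{\det(I+W)} .
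$$
Now (2.3) yields the stated limit. The restriction $w_j^2\neq1$ is removed by continuity.

Letting $h\to0$ in Lemma 3 for fixed $\lambda$ gives the same estimate for $\mathcal T_j(\lambda)$, with phase $\lambda\tau_j(0)$ and impedance $\rho_jc_j$. There is no error term when the coefficients are constant. The computation above then proves the remaining statements. $\square$

### 3.2. The phases that pass through the filter

Introduce the vectors
$$
e_l=\Big(\int_0^{L_j}c_j(x)^{-2l-1}dx\Big)_{j=1}^m,\qquad\text{so that}\quad\psi(s)=\sum_la_ls^{2l+1}e_l\ \text{ near }0 .
$$
In particular, $e_0=\tau(0)$ is the vector of travel times. For $k=0,1,\dots,\infty$, let
$$
\Lambda_k=\{\mathbf n\in\mathbb Z^m:\mathbf n\cdot e_l=0\text{ for all }l\le k\},\qquad
\mathbb T_k=\{\phi\in\mathbb T^m:e^{i\mathbf n\cdot\phi}=1\text{ for all }\mathbf n\in\Lambda_k\}.
$$
By Kronecker's theorem, $\mathbb T_k$ is the closure of $\mathbb Re_0+\dots+\mathbb Re_k$ in $\mathbb T^m$. These are nested tori of dimension at least one. Hence at most $m-1$ of the inclusions are strict, and $\mathbb T_k=\mathbb T_\infty$ for large $k$. If the speeds are constant and pairwise distinct, Vandermonde's determinant gives $\mathbb T_{m-1}=\mathbb T^m$.

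A set $\Phi\subset\mathbb T^m$ will be identified with $\{0\}\times\Phi\subset\mathbb R\times\mathbb T^m$. Three regimes are distinguished, each with a set $\mathcal S$.

- **(A)** $\Omega_h\gg h^{-\alpha_k}$ and $h^{2k+2}\Omega_h^{2k+3}\to b\in[0,\infty)$. Here $\mathcal S=\mathbb T_k+[-b,b]\,a_{k+1}e_{k+1}$.
- **(B)** $h^{-\alpha_k}\ll\Omega_h\ll h^{-1}$ for some $k$ with $\mathbb T_k=\mathbb T_\infty$. Here $\mathcal S=\mathbb T_\infty$.
- **(C)** $h\Omega_h\to\gamma\in(0,s_*)$, and condition (M) holds. Here $\mathcal S=[-\gamma,\gamma]\times\mathbb T_\infty$.

The condition, which is needed in (C) only, is
$$
\mathbb T_\infty=\mathbb T^m,\quad\text{or all }L_j/h\text{ are integers.}\tag{M}
$$
Every family with $1\ll\Omega_h\ll h^{-1}$ has a subsequence of type (A) or (B).

**Lemma 5.** *In each regime, every accumulation point of $(h\omega_h,\phi^h(\omega_h))$ with $|\omega_h|\le\Omega_h$ lies in $\mathcal S$. Conversely, every point of $\mathcal S$ is the limit of such a family with $|\omega_h|\to\infty$ and $\Omega_h-|\omega_h|\to\infty$.*

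**Proof.** The midpoint rule gives $\phi_j^h(\omega)=h_j^{-1}\psi_j(\omega h_j)+O(h)$. When $h\omega\to0$, replacing $h_j$ by $h$ changes this by $O(|h\omega|^3)$, because $h_j-h=O(h^2)$. Write $\omega=x\Omega_h$ with $|x|\le1$. Then $\phi^h(x\Omega_h)=\varphi_h(x)+o(1)$ uniformly, where
$$
\varphi_h(x)=\sum_la_lb_lx^{2l+1}e_l,\qquad b_l=h^{2l}\Omega_h^{2l+1},\qquad\text{in (A) and (B)},
$$
and $\varphi_h(x)=(h_j^{-1}\psi_j(x\Omega_hh_j))_j$ in (C). In (A) and (B) we have $b_{l+1}/b_l\to0$ and $b_k\to\infty$.

Put $\varphi_*(x)=a_{k+1}bx^{2k+3}e_{k+1}$ in (A), and $\varphi_*=0$ otherwise. In (C) set $k=\infty$.

Let $\mathbf n\in\Lambda_k$. Then $\mathbf n\cdot(\varphi_h-\varphi_*)\to0$ uniformly. In (C) this holds by (M): either $\mathbf n=0$, or all $h_j=h$ and the analytic function $\mathbf n\cdot\psi$ vanishes identically. The first assertion follows.

Let $\mathbf n\notin\Lambda_k$. Then
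$$
\mathbf n\cdot(\varphi_h-\varphi_*)=M_h\big(\chi+o(1)\big)\quad\text{in }C^2([-1,1]),\qquad M_h\to\infty ,
$$
with the following choices:

- In (A) and (B), $M_h=b_l$ and $\chi=a_l(\mathbf n\cdot e_l)x^{2l+1}$, where $l\le k$ is the first index with $\mathbf n\cdot e_l\ne0$.
- In (C), $M_h=1/h$ and $\chi=\mathbf n\cdot\psi(\gamma x)$.

By Lemma 1, $\chi$ is analytic and nonconstant. Remove small neighborhoods of the finitely many zeros of $\chi'$ and integrate by parts. This gives
$$
\int_Ie^{i\mathbf n\cdot(\varphi_h-\varphi_*)}dx\to0\qquad\text{for every interval }I\subset[-1,1].
$$
By Weyl's criterion, the image under $\varphi_h-\varphi_*$ of normalized Lebesgue measure on $I$ converges weakly to the Haar measure of $\mathbb T_k$.

Fix $x_0\in[-1,1]$, $\phi_0\in\mathbb T_k$ and $\epsilon>0$. Consider the points $x$ within $\epsilon$ of $x_0$ for which $\varphi_h(x)-\varphi_*(x)$ is within $\epsilon$ of $\phi_0$. For small $h$, their measure is bounded below. One of them is therefore at distance at least $\Omega_h^{-1/2}$ from $0$ and $\pm1$. Letting $\epsilon\to0$ slowly proves the second assertion. $\square$

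For $\mathcal S\subset(-s_*,s_*)\times\mathbb T^m$ define
$$
\Sigma(\mathcal S)=\inf\{-\operatorname{Re}\mu:\ F(\mu;s,\phi)=0\text{ for some }(s,\phi)\in\mathcal S\}\in[0,\infty].
$$

**Theorem 1.** *In each of the regimes (A), (B), (C),*
$$
\lim_{h\to0}\sigma_h(\Omega_h)=\min\{\sigma_{\rm PDE},\Sigma(\mathcal S)\}.
$$
*Moreover, $\sigma_{\rm PDE}\le\Sigma(\mathbb T_0)$, with equality for constant coefficients.*

**Proof.** By Lemmas 2 and 4 and Hurwitz's theorem, every eigenvalue of $\mathcal A$ is a limit of eigenvalues of $\mathcal A_h$. Next let $F(\mu;s,\phi)=0$ with $(s,\phi)\in\mathcal S$, and choose $\omega_h$ by Lemma 5. The same argument gives eigenvalues $i\omega_h+\mu+o(1)$ of $\mathcal A_h$. Their modulus is at most $\Omega_h$ for small $h$. This proves the upper bound for the limit superior.

For the lower bound, take eigenvalues $-x_h+i\omega_h$ of modulus at most $\Omega_h$, with $x_h\to x<\infty$ along a subsequence. After a further extraction, there are two cases.

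- If $\omega_h$ converges, the eigenvalues tend to a zero of $\Delta$, which is nonzero by Lemma 1. Hence $x\ge\sigma_{\rm PDE}$.
- If $|\omega_h|\to\infty$, we may assume that $(h\omega_h,\phi^h(\omega_h))\to(s,\phi)\in\mathcal S$. Lemma 4 gives $F(-x;s,\phi)=0$. Hence $x\ge\Sigma(\mathcal S)$.

Finally, every point of $\mathbb T_0$ is a limit of points $\omega e_0$ with $\omega\to\infty$. Lemma 4(3) and Hurwitz's theorem give $\sigma_{\rm PDE}\le\Sigma(\mathbb T_0)$. For constant coefficients, the last statement of Lemma 4 gives the reverse inequality. $\square$

## 4. Uniform Exponential Stability as $h\to0$

The matrices $\mathcal A_h$ need not be normal, and their branches of eigenvalues may collide. Theorem 1 alone therefore gives no bound on $M$ in (2.2). We obtain one from the sum
$$
D_A(\omega)=\sum_\nu\frac{|\operatorname{Re}\lambda_\nu|}{|1+i\omega-\lambda_\nu|^2},
$$
taken over the eigenvalues of a dissipative matrix $A$ with algebraic multiplicity. No basis property of the eigenvectors is needed. For $\lambda=-x+i\omega$ we use the identity
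$$
\frac{|\lambda_\nu+\bar\lambda|^2}{|\lambda_\nu-\lambda|^2}=1+\frac{4x|\operatorname{Re}\lambda_\nu|}{|\lambda_\nu-\lambda|^2}.\tag{4.1}
$$

**Lemma 6.** *For each $\gamma<s_*$, $D_{\mathcal A_h}(\omega)$ is bounded uniformly for small $h$ and $|\omega|\le\gamma/h$.*

**Proof.** Suppose that $D_{\mathcal A_h}(\omega_h)\to\infty$ along a sequence. By Lemma 4, a subsequence of $\Delta_h(i\omega_h+\cdot)$ converges to an entire function $\Delta_*\not\equiv0$. Choose $r\in[0,1]$ with $\Delta_*(-1+ir)\neq0$, and put $\lambda=-1+i(\omega_h+r)$. Then
$$
|\lambda_\nu-\lambda|\le|\lambda_\nu+\bar\lambda|\le2|1+i\omega_h-\lambda_\nu| .
$$
By (4.1) and Lemma 2,
$$
D_{\mathcal A_h}(\omega_h)\le\prod_\nu\Big(1+\frac{4|\operatorname{Re}\lambda_\nu|}{|\lambda_\nu-\lambda|^2}\Big)=\Big|\frac{p_h(-\bar\lambda)}{p_h(\lambda)}\Big|^2\longrightarrow\Big|\frac{\Delta_*(1+ir)}{\Delta_*(-1+ir)}\Big|^2 .
$$
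This is a contradiction. $\square$

The next lemma is of a classical kind. Part 1 bounds a resolvent by a Blaschke product of the eigenvalues; see [21] for related bounds. Part 2 is the usual Plancherel proof of the Gearhart–Prüss theorem.

**Lemma 7.** *Let $A$ be dissipative on a finite-dimensional Hilbert space.*

1. *Let $\lambda=-x+i\omega$, with $x\ge0$, be at distance at least $\delta>0$ from the spectrum. Put $S=(1+\frac{1+x}{\delta})^2D_A(\omega)$. Then*
$$
\|(\lambda-A)^{-1}\|\le\frac{1+e^{2xS}}{2x}\quad\text{if }x>0,\qquad \|(\lambda-A)^{-1}\|\le\frac1\delta+\sqrt2\,S\quad\text{if }x=0 .
$$
2. *Suppose that the spectrum lies in $\operatorname{Re}\lambda<-\sigma<0$, and that the resolvent norm is at most $C$ on $\operatorname{Re}\lambda=-\sigma$. Then*
$$
\|e^{tA}\|\le e^\sigma\big(1+(1+\sigma)C\big)e^{-\sigma t}.
$$

**Proof.** The triangle inequality gives $\sum_\nu|\operatorname{Re}\lambda_\nu|/|\lambda_\nu-\lambda|^2\le S$.

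If $x>0$, the Cayley transform $U=(A-\lambda)(A+\bar\lambda)^{-1}$ is a contraction. Its singular values are at most one, so (4.1) gives
$$
\|U^{-1}\|\le|\det U|^{-1}\le e^{2xS}.
$$
Since $U^{-1}=I-2x(A-\lambda)^{-1}$, the first bound follows.

If $x=0$, the Hermitian part of $(\lambda-A)^{-1}$ is nonnegative and has trace at most $S$. Its Hilbert–Schmidt norm is then at most $S$. In a Schur basis, the strictly triangular part of $(\lambda-A)^{-1}$ therefore has Hilbert–Schmidt norm at most $\sqrt2S$. The diagonal part has norm at most $1/\delta$.

For part 2, put $C'=1+(1+\sigma)C$. The resolvent identity gives
$$
\|(-\sigma+i\omega-A)^{-1}y\|\le C'\|(1+i\omega-A)^{-1}y\|.
$$
By Plancherel's theorem,
$$
\int_0^\infty e^{2\sigma t}\|e^{tA}y\|^2dt\le C'^2\int_0^\infty e^{-2t}\|e^{tA}y\|^2dt\le C'^2\|y\|^2 .
$$
The norm $\|e^{tA}y\|$ is nonincreasing, so the left side is at least $e^{2\sigma(t-1)}\|e^{tA}y\|^2$ for every $t\ge1$. For $t\le1$ the claim follows from contractivity. $\square$

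**Theorem 2.** *For all admissible cutoffs, $\sigma_{\rm unif}=\liminf_{h\to0}\sigma_h(\Omega_h)$.*

**Proof.** Testing (2.2) on eigenvectors shows that $\sigma_{\rm unif}$ is at most the limit inferior.

Conversely, let $\sigma,\delta>0$ satisfy $\sigma+\delta<\liminf\sigma_h(\Omega_h)$. The restriction $A$ of $\mathcal A_h$ to $\mathcal C_h(\Omega_h)$ is dissipative. For small $h$, its spectrum lies in $\operatorname{Re}\lambda\le-\sigma-\delta$.

For $|\omega|\le\Omega_h$, the sum $D_A(\omega)\le D_{\mathcal A_h}(\omega)$ is bounded by Lemma 6. For $\pm\omega>\Omega_h$, each term of $D_A(\omega)$ is at most the corresponding term of $D_A(\pm\Omega_h)$. Thus $D_A$ is bounded on $\mathbb R$, uniformly in $h$. Lemma 7(1) bounds the resolvent of $A$ on $\operatorname{Re}\lambda=-\sigma$, and Lemma 7(2) gives (2.2). $\square$

## 5. Exact Decay Rate and Critical Scale of Direct Fourier Filtering

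For $k=0,1,\dots,\infty$ define
$$
\sigma_k=\min\{\sigma_{\rm PDE},\Sigma(\mathbb T_k)\}.
$$
These numbers involve $F$ only at $s=0$. They depend on the system (1.1), but not on $\theta$ or $Q$. By Theorem 1,
$$
\sigma_{\rm PDE}=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_\infty ,
$$
with at most $m-1$ strict inequalities. Theorems 1 and 2 together give the main result.

**Theorem 3.** *For each of the three schemes, and in each case below, $\sigma_h(\Omega_h)$ converges to the uniform decay rate $\sigma_{\rm unif}$.*

1. *If $h^{-\alpha_k}\ll\Omega_h\ll h^{-\alpha_{k+1}}$, then $\sigma_{\rm unif}=\sigma_k$. In particular, $\sigma_{\rm unif}=\sigma_{\rm PDE}$ whenever $1\ll\Omega_h\ll h^{-2/3}$.*
2. *If $h^{2k+2}\Omega_h^{2k+3}\to b\in(0,\infty)$, then*
$$
\sigma_{\rm unif}=\min\big\{\sigma_{\rm PDE},\ \Sigma\big(\mathbb T_k+[-b,b]\,a_{k+1}e_{k+1}\big)\big\}.
$$
3. *If $\mathbb T_k=\mathbb T_\infty$ and $h^{-\alpha_k}\ll\Omega_h\ll h^{-1}$, then $\sigma_{\rm unif}=\sigma_\infty$.*
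4. *If $h\Omega_h\to\gamma\in(0,s_*)$ and (M) holds, then*
$$
\sigma_{\rm unif}=\min\big\{\sigma_{\rm PDE},\ \Sigma\big([-\gamma,\gamma]\times\mathbb T_\infty\big)\big\}.
$$

For FD and FEM, case 4 with $\gamma=s_*\sqrt\Gamma$ gives the exact rate as a function of the gain and of the filtering parameter $\Gamma\in(0,1)$.

**Lemma 8.** *Let $\sigma<\sigma_k$. Put $\alpha=\alpha_{k+1}$ if $k<\infty$, and $\alpha=1$ if $k=\infty$. There is $\eta\in(0,s_*)$ such that $\sigma_h(\eta h^{-\alpha})>\sigma$ for all small $h$.*

**Proof.** Otherwise there are $h_n\to0$ with $\sigma_{h_n}(n^{-1}h_n^{-\alpha})\le\sigma$. The same inequality holds for the larger cutoffs $\max\{n^{-1},|\log h_n|^{-1}\}h_n^{-\alpha}$. This contradicts Theorem 3(1) or 3(3). $\square$

Suppose that $\sigma_{\rm PDE}>0$. The *critical exponent* of (1.1) is
$$
\alpha_*=\begin{cases}\dfrac{2k}{2k+1}&\text{if }\sigma_{k-1}>0=\sigma_k,\\[2mm] 1&\text{if }\sigma_\infty>0 .\end{cases}
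$$
It can be read off from the scattering matrix. Since $F(\mu+ir;0,\phi)=F(\mu;0,\phi+re_0)$ for real $r$, and $\mathbb T_k$ is compact,
$$
\Sigma(\mathbb T_k)=0\iff F(0;0,\phi)=0\text{ for some }\phi\in\mathbb T_k.\tag{5.1}
$$
When $\mathbb T_\infty=\mathbb T^m$, a unimodular eigenvalue can be absorbed into $\phi$. In that case $\alpha_*=1$ exactly when $K(0)\bigoplus_je^{-i\phi_j}J$ has spectral radius less than one for every $\phi$. This is the Hale–Silkowski condition [12].

**Theorem 4.** *Let $\sigma_{\rm PDE}>0$. For each of the three schemes there is $\eta>0$ with the following properties.*

1. *(Closed-loop filtering.) If $\Omega_h\le\eta h^{-\alpha_*}$, then $\sigma_{\rm unif}>0$. If $\alpha_*<1$ and $\Omega_h\gg h^{-\alpha_*}$, then $\sigma_{\rm unif}=0$. The latter case includes the unfiltered schemes.*
2. *(Observability.) Consider the control-free solutions spanned by eigenvectors of $\mathcal A_h^0$ with $|\lambda|\le\Omega_h$. If $\Omega_h\le\eta h^{-\alpha_*}$, there are $T,C$ such that, for all small $h$,*
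$$
E_h(0)\le C\int_0^T\langle\Xi\operatorname{tr}\dot v,\operatorname{tr}\dot v\rangle\,dt .\tag{5.2}
$$
*If $\alpha_*<1$ and $\Omega_h\gg h^{-\alpha_*}$, no such $T,C$ exist.*

3. *(Numerical viscosity.) Add $\varepsilon_h\mathfrak a_h(\dot v,w)$ to the left side of (2.1), with $0<\varepsilon_h\le1$, and do not filter. The resulting scheme is exponentially stable, uniformly for small $h$, if $\liminf\varepsilon_hh^{-2\alpha_*}>0$. If $\alpha_*<1$, this condition is also necessary.*

**Proof.** By Lemma 8, choose $\eta<s_*/2$ so that $\sigma_h(2\eta h^{-\alpha_*})$ is bounded away from zero. Lemmas 6 and 7(1) then give
$$
\|(i\omega-\mathcal A_h)^{-1}\|\le C\qquad\text{for }|\omega|\le\eta h^{-\alpha_*}+1 .\tag{5.3}
$$
If $\alpha_*<1$ and $\Omega_h\gg h^{-\alpha_*}$, apply Theorem 3(1) to the cutoff $\min\{\Omega_h/2,\,|\log h|h^{-\alpha_*}\}$. It yields unit vectors $y_h$ with
$$
\mathcal A_hy_h=\lambda_hy_h,\qquad\lambda_h=-x_h+i\omega_h,\qquad x_h=|By_h|^2\to0,\qquad|\lambda_h|\le\Omega_h/2,\qquad h\omega_h\to0 .\tag{5.4}
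$$
Here $|\omega_h|\to\infty$, by Lemmas 1 and 4(1) and $\sigma_{\rm PDE}>0$.

We also need an elementary bound. Let $R=(i\omega-A)^{-1}$ and suppose that $-\operatorname{Re}A\ge X^*X$. Then $\|XR^*y\|^2\le\operatorname{Re}\langle y,R^*y\rangle$, so
$$
\|RX^*\|^2\le\|R\| .\tag{5.5}
$$

*Part 1.* This follows from Theorem 2 and (5.4).

*Part 2, sufficiency.* For $\omega$ as in (5.3), write
$$
y=(i\omega-\mathcal A_h)^{-1}\big[(i\omega-\mathcal A_h^0)y+B^*By\big].
$$
By (5.3) and (5.5),
$$
\|y\|^2\le C\big(\|(i\omega-\mathcal A_h^0)y\|^2+|By|^2\big).
$$
For filtered $y$, the spectral theorem gives this for all other real $\omega$ as well. As in [6, 16], apply it to the Fourier transform of $\mathbf 1_{[0,T]}(t)\sin(\pi t/T)e^{t\mathcal A_h^0}y$ and integrate in $\omega$. The result is
$$
\frac T2\|y\|^2\le\frac{C\pi^2}{2T}\|y\|^2+C\int_0^T|Be^{t\mathcal A_h^0}y|^2dt .
$$
For large $T$ this is (5.2).

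*Part 2, necessity.* Take $y_h$ from (5.4), and put $z=1+i\omega_h$ and $R=(z-\mathcal A_h^0)^{-1}$. Eliminating the interior nodes as in Lemma 2 gives
$$
BRB^*=\Xi^{1/2}\big((P\mathcal Z^h(z)+zhQ)|_Y\big)^{-1}\Xi^{1/2}.
$$
By Lemma 3, every subsequence of $\mathcal Z^h(z)$ has a further subsequence that converges to a matrix of the form (3.2) with $\|W\|<1$. Such a matrix has positive definite Hermitian part. Hence $BRB^*$ is bounded. Since $\operatorname{Re}R=R^*R=RR^*$, the operators $BR$ and $RB^*$ are bounded too.

Put $y_h'=Ry_h$. The eigenvalue equation reads $y_h=(1+x_h)y_h'-RB^*By_h$. Therefore
$$
(i\omega_h-\mathcal A_h^0)y_h'=y_h-y_h'\to0,\qquad By_h'\to0 .
$$
Let $\Pi$ be the spectral projection of $\mathcal A_h^0$ for $i[\omega_h-1,\omega_h+1]$. Then $(I-\Pi)y_h'\to0$, and so $(I-\Pi)y_h\to0$. The vector $y_h''=\Pi y_h'$ is filtered, and satisfies
$$
\|y_h''\|\to1,\qquad By_h''=By_h'-BR(I-\Pi)y_h\to0 .
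$$
Moreover, $\|B\Pi\|\le\sqrt2\|BR\|$. Uniformly for $t\le T$, it follows that
$$
|Be^{t\mathcal A_h^0}y_h''|\le|By_h''|+t\|B\Pi\|\,\|y_h-y_h'\|\to0 .
$$
Thus (5.2) fails.

*Part 3, sufficiency.* The viscous generator is $\mathcal A_h-\mathcal V$, where $\mathcal V\ge0$ and $\|\mathcal V^{1/2}(v,u)\|^2=\varepsilon_h\mathfrak a_h(u,u)$. Let
$$
(i\omega-\mathcal A_h+\mathcal V)y=f,\qquad y=(v,u),\qquad f=(f_1,f_2).
$$
Dissipativity gives $\varepsilon_h\mathfrak a_h(u,u)\le\|f\|\|y\|$. Fix $\eta'>0$ with $\eta'\varepsilon_h^{-1/2}\le\eta h^{-\alpha_*}$ for small $h$.

Suppose that $|\omega|\le\eta'\varepsilon_h^{-1/2}$, and put $R=(i\omega-\mathcal A_h)^{-1}$. The first component of $\mathcal A_h^*(v,u)$ is $-u$. Together with (5.3), this gives
$$
\|R\mathcal V^{1/2}\|=\|\mathcal V^{1/2}R^*\|\le\sqrt{\varepsilon_h}\,\big(|\omega|\|R\|+1\big)\le C .
$$
From $y=R(f-\mathcal Vy)$ we get $\|y\|\le C\|f\|+C(\|f\|\|y\|)^{1/2}$.

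Suppose that $|\omega|\ge\eta'\varepsilon_h^{-1/2}$, so that also $|\omega|\ge\eta'$. The first equation, $i\omega v=u+f_1$, gives
$$
\mathfrak a_h(v,v)\le C\big(\|f\|\|y\|+\|f\|^2\big).
$$
Testing the second equation with $u$ and taking imaginary parts gives
$$
\omega\big(\mathfrak m_h(u,u)-\mathfrak a_h(v,v)\big)=\operatorname{Im}\big(\mathfrak m_h(f_2,u)+\mathfrak a_h(v,f_1)\big).
$$
Hence $\mathfrak m_h(u,u)$ obeys the same bound as $\mathfrak a_h(v,v)$.

In both cases $\|y\|\le C\|f\|$. The resolvent is thus uniformly bounded on $i\mathbb R$, and by a Neumann series on a fixed strip around it. Lemma 7(2) gives uniform exponential stability.

*Part 3, necessity.* Suppose that $\varepsilon_hh^{-2\alpha_*}\to0$ along a subsequence. Use (5.4) with $\Omega_h=\varepsilon_h^{-1/4}h^{-\alpha_*/2}$. Then $\|\mathcal V^{1/2}y_h\|^2\le\varepsilon_h|\lambda_h|^2\to0$. Uniform exponential stability would make $R=(i\omega_h-\mathcal A_h+\mathcal V)^{-1}$ bounded. But $y_h=R(x_hy_h+\mathcal Vy_h)$, so (5.5) would give
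$$
1\le x_h\|R\|+\|R\|^{1/2}\|\mathcal V^{1/2}y_h\|\to0,
$$
which is impossible. $\square$

The loss of decay can be avoided by a different mesh. Layers of equal travel time are a classical device in seismology [11]. On each string introduce the variable $\tilde x=\int_0^xdx'/c_j(x')$. The equation becomes
$$
z_j\ddot v_j=\partial_{\tilde x}(z_j\partial_{\tilde x}v_j),\qquad z_j=\rho_jc_j,
$$
with unchanged energy, traces and forces. By the *travel-time scheme* we mean (2.1) applied to this form of the system.

**Theorem 5.** *For the travel-time scheme, $\sigma_{\rm unif}=\sigma_{\rm PDE}$ whenever $1\ll\Omega_h\ll h^{-1}$. For each $0<\sigma<\sigma_{\rm PDE}$ there is $\eta>0$ such that (2.2) holds with $\Omega_h=\eta/h$.*

**Proof.** All speeds now equal one, so $e_l=e_0$ for every $l$. Hence $\mathbb T_\infty=\mathbb T_0$ and $\sigma_\infty=\sigma_{\rm PDE}$. The first statement is Theorem 3(3). The second follows from Lemma 8 and Theorem 2. $\square$

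## 6. Explicit Examples

The coefficients in this section are constant on each string, and $y_j=w_j^2$. By (2.3) and Lemma 4, $F$ is $\mathcal D\prod_jw_j$, normalized to equal one at $w=0$.

### 6.1. Filtering changes the optimal gain of a scalar wave equation

Take a clamped string of unit density with two layers, $(L_1,c_1)=(1,1)$ and $(L_2,c_2)=(4,4)$. A damper of gain $\xi>0$ acts at the end of the second layer. Then
$$
F=1-\tfrac35y_1+qy_2\big(y_1-\tfrac35\big),\qquad q=\frac{4-\xi}{4+\xi},\qquad y_j=e^{-2\mu-2i\phi_j}.
$$
Here $\mathbb T_0=\{\phi_1=\phi_2\}$ and $\mathbb T_1=\mathbb T^2$.

On $\mathbb T_0$, the number $X=1/y_1$ solves $X^2-\frac35(1+q)X+q=0$. There are three cases.

- For $q=\frac19$, the double root is $\frac13$.
- For $q>\frac19$, the product of the roots exceeds $\frac19$.
- For $q<\frac19$, the polynomial is negative at $\frac13$, so it has a larger root.

Thus $\sigma_{\rm PDE}$ is maximal exactly at $\xi=16/5$.

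On $\mathbb T^2$, put $r=e^{-2\operatorname{Re}\mu}$. For $1\le r\le\frac53$,
$$
\min_{|y_1|=r}\frac{|1-\frac35y_1|}{|y_1-\frac35|}=\frac{1-\frac35r}{r-\frac35}.
$$
Hence $\sigma_1=\frac12\log r$, where $r\in(1,\frac53]$ solves $1-\frac35r=|q|r(r-\frac35)$. This is maximal exactly at $q=0$, that is, at $\xi=4$.

| Gain | PDE rate, and uniform rate for $1\ll\Omega_h\ll h^{-2/3}$ | Uniform rate for $h^{-2/3}\ll\Omega_h\ll h^{-1}$ |
|---|---|---|
| $\xi=16/5$ | $\frac12\log3\approx0.549$ (maximal) | $\frac12\log\frac{3\sqrt{41}-12}{5}\approx0.183$ |
| $\xi=4$ | $\frac12\log\frac53\approx0.255$ | $\frac12\log\frac53\approx0.255$ (maximal) |

The uniform rate is nonincreasing in the cutoff. For every fixed $\Gamma>0$, therefore, no gain achieves even half of the maximal rate of the PDE.

### 6.2. Finite-time extinction without uniform decay

Join three strings of unit length at a point that carries a damper of gain $4$. The outer end of the first string is clamped, and the other two outer ends are free. Take $c=(1,1,\frac12)$ and $\rho=(1,1,4)$. Then
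$$
8F=(1-y_1)(1+y_2)(1+y_3)\Big[\frac{1+y_1}{1-y_1}+\frac{1-y_2}{1+y_2}+2\,\frac{1-y_3}{1+y_3}+4\Big].
$$
Here $e_0=(1,1,2)$ and $e_1=(1,1,8)$. On every $\mathbb T_k$ we have $y_1=y_2$, and there
$$
F=1+\tfrac12(y_3-y_1^2)=1+\tfrac12e^{-4\mu}\big(e^{-2i\phi_3}-e^{-4i\phi_1}\big).
$$
On $\mathbb T_0$ this is identically one, so $\sigma_{\rm PDE}=\infty$.

In fact all solutions vanish after a fixed time. By d'Alembert's formula, the amplitudes $a=Z(0)^{1/2}\operatorname{tr}\dot v+Z(0)^{-1/2}\mathcal Fv$ satisfy $(I-K(0)W)a=0$ for $t>2$, where $w_j$ now denotes the delay by $\tau_j(0)$. This matrix of delay operators has determinant one. Applying its adjugate gives $a(t)=0$ for large $t$.

For FD and FEM, let $h^2\Omega_h^3\to b\in(0,\infty)$. On $\mathbb T_0+ra_1e_1$, the coefficient of $e^{-4\mu}$ in $F$ has modulus $|\sin(r/4)|$. Theorem 3(2) gives
$$
\sigma_{\rm unif}=-\frac14\log\sin\frac{\min\{b,2\pi\}}4 .
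$$
The rate falls from $\infty$ to $0$ as the cutoff rises to $(2\pi)^{1/3}h^{-2/3}$. In particular, $\alpha_*=\frac23$. By Theorem 4, uniform exponential stability fails for every fixed $\Gamma>0$, for a viscosity of order $h^2$, and for the unfiltered order-reduced scheme.

### 6.3. Every critical exponent occurs

For a single clamped string with a positive gain, $\mathbb T_0=\mathbb T_\infty$ and $\alpha_*=1$. The other values are attained as follows.

**Theorem 6.** *For each $k\ge1$ there is a system (1.1) of $k+1$ homogeneous strings with $\sigma_{\rm PDE}>0$ and $\alpha_*=2k/(2k+1)$.*

**Proof.** Take $\rho_j=1$ and distinct speeds $c_1,\dots,c_{k+1}$. All maximal minors of the $k\times(k+1)$ matrix $(c_j^{-2l-1})_{0\le l<k}$ are nonzero. Its kernel is therefore spanned by a vector $\nu$ with nonzero entries. Set $L_1=|\nu_1|$ and $L_j=|\nu_j|/2$ for $j\ge2$. Then
$$
\Lambda_{k-1}=\mathbb Z\mathbf n\quad\text{with}\quad\mathbf n=(\pm1,\pm2,\dots,\pm2),\qquad\Lambda_k=\{0\}.
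$$
Clamp every string at $0$ and connect consecutive tips by dashpots, so that
$$
\langle\Xi\operatorname{tr}u,\operatorname{tr}u\rangle=\sum_{j=1}^k|u_j(L_j)-u_{j+1}(L_{j+1})|^2 .
$$
By the definition of $\mathcal D$, we have $F(0;0,\phi)=0$ exactly when there is a nonzero vector $(f_j)$ whose tip values
$$
\tilde u_j=ic_j^{-1}f_j\sin\phi_j,\qquad\tilde f_j=f_j\cos\phi_j
$$
satisfy $\tilde f+\Xi\tilde u=0$. Since $\operatorname{Re}\langle\tilde f,\tilde u\rangle=0$, this means that $\Xi\tilde u=0$ and $\tilde f=0$. The $\tilde u_j$ then share a common value, which is nonzero because $(f_j)\ne0$. Consequently,
$$
F(0;0,\phi)=0\iff\cos\phi_j=0\text{ for all }j .
$$
At such a point, $\mathbf n\cdot\phi\in\frac\pi2+\pi\mathbb Z$, because the entries of $\mathbf n$ have odd sum. These points lie in $\mathbb T_k=\mathbb T^{k+1}$, and none lies in $\mathbb T_{k-1}$. By (5.1) and Theorem 1,
$$
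\sigma_{\rm PDE}=\Sigma(\mathbb T_0)\ge\Sigma(\mathbb T_{k-1})>0=\Sigma(\mathbb T_k).\qquad\square
$$

## 7. Conclusions

On a common mesh, direct Fourier filtering reproduces the decay rate of (1.1) for all cutoffs $1\ll\Omega_h\ll h^{-2/3}$. For larger cutoffs $\Omega_h\ll h^{-1}$, the rate depends on the integer relations that the vectors $e_0,e_1,\dots$ have in common. Neither the optimal gain nor uniform exponential stability need survive. When stability is lost below the mesh scale, one exponent $2k/(2k+1)$ governs filtering, observability and viscosity. Meshing by travel time removes the obstruction.

Three situations are not covered: the exact rate for $\Gamma\ge1$, where turning points can appear; coupling distributed along the strings; and the exact rate at the scale $1/h$ when (M) fails.
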